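# The price of primal recovery without averaging: optimal methods for minimizing the gradient norm of Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex problem with linear equality constraints is solved through its dual, a primal point is recovered either by averaging or from one multiplier with a small dual gradient. We show that, over a bounded primal set, the second way is intrinsically more expensive, and we determine by how much. Let the dual objective have gradients bounded by $G$, an $M_p$-Lipschitz $p$-th derivative, and a minimizer within distance $R$. Put $\Lambda=G/\varepsilon$ and $\kappa=M_pR^p/\varepsilon$. In the Euclidean norm, averaging reaches residual $\varepsilon$ with $\Theta(\min\{\Lambda^2,\kappa^{2/(3p+1)}\})$ oracle calls, whereas a single small gradient costs
$$\Theta\big(\Lambda^2\ln^2(1+\kappa^{1/(3p+1)}/\Lambda)\big).$$
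The latter lower bound holds for randomized methods with exact derivatives of all orders. For residuals in $\ell_q$, $1<q<\infty$, and large $\kappa$, the two complexities are $\Theta(\Lambda^s)$ and $\Theta(\Lambda^s\ln^s\kappa)$, where $s=\max\{2,q/(q-1)\}$. As a consequence, we obtain the tight complexity of approaching stationary points of nonsmooth convex functions to high precision.

## 1. Introduction

Methods for making the gradient of a convex function small have developed quickly since Nesterov's note [19]. For functions with a Lipschitz $p$-th derivative, Grapiglia and Nesterov [11] proved lower bounds. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova [9] matched them up to logarithmic factors. Accumulative regularization has since given gradient rates without such factors [13, 16], also in non-Euclidean norms [23].

A main application is the problem
$$\min_{x\in Q}\{f(x):Ax=b\},\tag{1}$$
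with $f$ and $Q$ convex, whose dual is
$$\min_{\lambda\in\mathbb R^m}\Big\{\varphi(\lambda):=\langle\lambda,b\rangle+\max_{x\in Q}\big(-f(x)-\langle A^\top\lambda,x\rangle\big)\Big\}.\tag{2}$$
If $x(\lambda)$ is the inner maximizer, then $\nabla\varphi(\lambda)=b-Ax(\lambda)$. This gives two ways to reach a residual of norm at most $\varepsilon$:

- find one point with a small gradient;
- find a small convex combination of computed gradients, and average the points $x(\lambda)$ with the same weights.

We denote the oracle complexities of these tasks by $N_{\rm grad}$ and $N_{\rm av}$. The paper [9] proposes methods of both kinds, and its comparison favors the first.

We ask how the two *tasks* compare when $Q$ is bounded, as it is in optimal transport. In that case $\nabla\varphi$ is bounded by some $G$, which the bounds of [9, 11, 13] do not use. Table 1 gives the answer.

**Table 1.** Oracle complexities up to constant factors. Here $\Lambda=G/\varepsilon$, $\kappa=M_pR^p/\varepsilon$ and $s=\max\{2,q/(q-1)\}$.

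| Norm of the residual | $N_{\rm av}$ | $N_{\rm grad}$ (this paper) |
|---|---|---|
| $\ell_2$ | $\min\{\Lambda^2,\ \kappa^{2/(3p+1)}\}$ | $\Lambda^2\ln^2\big(1+\kappa^{1/(3p+1)}/\Lambda\big)$ |
| $\ell_q$, $1<q<\infty$, for $\kappa\ge\Lambda^{3sp+2}$ | $\Lambda^s$ | $\Lambda^s\ln^s\kappa$ |

For $\kappa\le\Lambda^{3p+1}$, both Euclidean entries reduce to the known rate $\kappa^{2/(3p+1)}$. Beyond this threshold the cost of averaging stops growing, as one expects from subgradient methods [17, 21]. The cost of a single small gradient keeps growing, like a squared logarithm. In both rows, giving up averaging at large $\kappa$ costs as much as dividing $\varepsilon$ by $\ln\kappa$.

The closest earlier results concern nonsmooth or stochastic problems in the Euclidean norm. Davis and Drusvyatskiy [8] get within distance $\delta$ of an $\varepsilon$-stationary point of a Lipschitz convex function with $O((\Lambda^2+R^2/\delta^2)\ln^3(R/\delta))$ subgradients. For the weaker Goldstein criterion, Kornowski and Shamir [14] prove the upper bound $\tilde O(\Lambda^2(R/\delta)^{2/3})$ and the separate lower bounds $\Omega(\Lambda^2)$ and $\Omega(\sqrt{\ln(1/\delta)})$. We show that both problems have complexity $\Theta(\Lambda^2\ln^2(R/\delta))$ for small $\delta$. For stochastic gradients, the recursive regularization of [2, 10] has a cubed logarithm in its noise term, and the lower bound of [10] has a single logarithm that comes from the noise. Our lower bound uses no noise. Its new ingredient is a family of difficult functions built from a scheduling problem.

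Section 2 gives a motivating example, and Section 3 collects auxiliary facts. Section 4 presents the methods. Section 5 proves the lower bounds and treats nonsmooth functions. Section 6 concludes.

**Notation.** Multipliers are measured in a norm $\|\cdot\|$, and gradients in its dual $\|\cdot\|_*$. Unless stated otherwise, $\|\cdot\|_*=\|\cdot\|_q$ with $1<q<\infty$. A prime denotes the conjugate exponent, so $s=\max\{2,q'\}$ and $s'=\min\{2,q\}$. We fix an integer $p\ge1$ and consider convex functions with
$$\|\nabla\varphi(\lambda)\|_*\le G,\qquad\|\nabla^p\varphi(\lambda)-\nabla^p\varphi(z)\|\le M_p\|\lambda-z\|,\tag{3}$$
where multilinear forms carry the operator norm. We assume one of two initial conditions:

- **(A)** $\varphi(0)-\inf\varphi\le\Delta_0$, in which case we set $R=\Delta_0/\varepsilon$;
- **(B)** $\varphi$ has a minimizer of norm at most $R$, in which case we set $\Delta_0=\varepsilon R$.

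Thus $\kappa=M_pR^p/\varepsilon=M_p\Delta_0^p/\varepsilon^{p+1}$, and Table 1 holds under either condition. One oracle call returns $\varphi,\nabla\varphi,\dots,\nabla^p\varphi$ at a point. Methods know the parameters and are deterministic unless stated otherwise. Complexities are worst-case over all dimensions. Hidden constants depend only on $p$ and $q$, and we assume that $\Lambda$ and $\kappa$ exceed a constant of this kind.

## 2. A motivating example: weakly regularized optimal transport

Let $Q$ be the simplex of nonnegative $n\times n$ matrices of total mass one, and let $Ax=b$ prescribe both marginals. For a cost matrix $C\ge0$, take
$$f(X)=\langle C,X\rangle+\gamma\sum_{i,j}X_{ij}\ln X_{ij}.$$
Then $x(\lambda)$ is a diagonal scaling of the matrix $(e^{-C_{ij}/\gamma})$. It is described by $2n$ numbers, and it is the exact solution of (1) for its own marginals. An average of such matrices in general has neither property. This is a reason to avoid averaging.

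In the Euclidean norm, $G\le2$ and $\Delta_0\le\max_{i,j}C_{ij}+2\gamma\ln n$, while $M_p=O(\gamma^{-p})$. The bound $\kappa^{2/(3p+1)}$ therefore grows polynomially in $1/\gamma$, whereas $G$ and $\Delta_0$ stay bounded as $\gamma\to0$. Theorem 4.2 with $p=1$ finds a diagonal scaling with residual $\varepsilon$ using $O(\varepsilon^{-2}\ln^2(2+\Delta_0/(\gamma\varepsilon)))$ gradients.

For any problem (1) with optimal value $f_{\rm opt}$, weak duality gives
$$f(x(\lambda))=\langle\nabla\varphi(\lambda),\lambda\rangle-\varphi(\lambda)\le f_{\rm opt}+\|\nabla\varphi(\lambda)\|_*\|\lambda\|.\tag{4}$$
So a small gradient at a bounded multiplier also controls the primal objective.

Conversely, every function satisfying (3) is a dual (2) over a bounded set. Take $A=I$, $b=0$, the dual-norm ball of radius $G$ as $Q$, and the extended-valued function $f(x)=\varphi^*(-x)$, where $\varphi^*$ is the Fenchel conjugate.

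## 3. Preliminaries

We use two known methods as subroutines.

**Theorem 3.1** ([6, 15]; [18] for $p=1$). *In the Euclidean norm, let $\psi$ be convex with an $M$-Lipschitz $p$-th derivative and a minimizer within distance $D$ of the starting point. A point with objective residual at most $\delta$ can be found with $O(1+(MD^{p+1}/\delta)^{2/(3p+1)})$ oracle calls.*

A *learner with regret $\mathcal R_N$* is a rule that chooses $u_k$ with $\|u_k\|\le1$ from $h_1,\dots,h_{k-1}$, so that
$$\Big\|\sum_{k=1}^Nh_k\Big\|_*\le\sum_{k=1}^N\langle h_k,u_k\rangle+\mathcal R_N\quad\text{whenever all }\|h_k\|_*\le1.\tag{5}$$

**Theorem 3.2** ([17, 24]). *For $\|\cdot\|_*=\|\cdot\|_q$, online mirror descent is a learner with $\mathcal R_N=O(N^{1-1/s})$.*

These results reduce (B) to (A).

**Lemma 3.3.** *Under (B), a point with objective residual at most $\varepsilon R$ can be found with $O(\Lambda^s)$ subgradients. For $q=2$, it can also be found with $O(\kappa^{2/(3p+1)})$ oracle calls.*

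*Proof.* Query $\lambda_k=-Ru_k$, obtain $g_k\in\partial\varphi(\lambda_k)$, and give $h_k=g_k/G$ to the learner. For a minimizer $\lambda^*$ of norm at most $R$, inequality (5) gives $\sum_k\langle g_k,\lambda_k-\lambda^*\rangle\le GR\mathcal R_N$. So the best point has residual at most $GR\mathcal R_N/N$. The second claim is Theorem 3.1. ∎

We measure progress by the Fenchel gap
$$\Gamma(\lambda,v)=\varphi(\lambda)+\varphi^*(v)-\langle v,\lambda\rangle\ge0.$$
It is convex in each argument and vanishes when $v\in\partial\varphi(\lambda)$. Moreover,
$$\varphi(\lambda)-\varphi(z)\le\Gamma(\lambda,v)+\langle v,\lambda-z\rangle\quad\text{for all }z.\tag{6}$$

Let $\Phi_\lambda$ be the Taylor polynomial of $\varphi$ of order $p$ at $\lambda$, and define the tensor step
$$\mathcal T(\lambda)\in\operatorname{Argmin}_z\Big\{\Phi_\lambda(z)+\frac{3pM_p}{(p+1)!}\|z-\lambda\|^{p+1}\Big\}.$$
In the Euclidean case this subproblem is convex [20]. As in [9, 11], one such step turns a small gap into a small gradient.

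**Lemma 3.4.** *Put $\tilde\varepsilon=\frac\varepsilon4\big(\frac{\varepsilon}{4M_p}\big)^{1/p}$. In any norm, if $\|v\|_*\le\varepsilon/4$ and $\Gamma(\lambda,v)\le\tilde\varepsilon$, then $\|\nabla\varphi(\mathcal T(\lambda))\|_*\le\varepsilon$.*

*Proof.* Let $z=\mathcal T(\lambda)$ and $d=\|z-\lambda\|$. By optimality, $\nabla\Phi_\lambda(z)=-3pM_pd^pj/p!$ for some $j$ with $\|j\|_*\le1$ and $\langle j,z-\lambda\rangle=d$. Taylor's formula gives $\|\nabla\varphi(z)-\nabla\Phi_\lambda(z)\|_*\le M_pd^p/p!$. Hence
$$\|\nabla\varphi(z)\|_*\le\frac{(3p+1)M_pd^p}{p!}\le4M_pd^p,$$
and, by convexity and (6),
$$\frac d2\|\nabla\varphi(z)\|_*\le\frac{(3p-1)M_pd^{p+1}}{p!}\le\langle\nabla\varphi(z),\lambda-z\rangle\le\tilde\varepsilon+\frac{\varepsilon d}4.\tag{7}$$
If $\|\nabla\varphi(z)\|_*>\varepsilon$, the first display gives $\varepsilon d/4>\tilde\varepsilon$. This contradicts (7). ∎

## 4. Optimal methods for gradient norm minimization

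We first give a single-loop method that works in any norm. We then combine it with tensor steps to cover the whole Euclidean range of parameters.

### 4.1. A direct method for an arbitrary norm

Algorithm 1 keeps a moving average of the gradients and shrinks its steps geometrically. Letting a learner choose the steps is an idea of Cutkosky, Mehta and Orabona [7]. Comparing consecutive iterates through the newer gradient follows Nesterov and Shikhman [22]. Here the learner is fed the *increments* of the moving average, so that its regret is paid only once over all scales.

> **Algorithm 1.** Momentum method with shrinking steps
>
> **Require:** $\lambda_0$, $\Delta_0$, $\eta>0$, $L\ge1$, an integer $N>L$, and a learner.
>
> 1. Set $v_0=0$, $r_0=2\Delta_0/\eta$ and $\tau=L/N$.
> 2. For $k=1,\dots,N$:
>    - obtain $u_k$ from the learner and set $\lambda_k=\lambda_{k-1}-\tau r_{k-1}u_k$;
>    - compute $g_k\in\partial\varphi(\lambda_k)$ and give $h_k=(g_k-v_{k-1})/(2G)$ to the learner;
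>    - set $v_k=(1-\tau)v_{k-1}+\tau g_k$ and $r_k=(1-\tau)r_{k-1}$.
> 3. Return $\lambda_N$ and $v_N$.

**Theorem 4.1.** *Let $\varphi$ be convex and $G$-Lipschitz in an arbitrary norm, with $\varphi(\lambda_0)-\inf\varphi\le\Delta_0$. If $4GL\mathcal R_N\le\eta N$, then*
$$\|v_N\|_*\le\eta,\qquad\Gamma(\lambda_N,v_N)\le2\Delta_0e^{-L}.$$
*For $\ell_q$ and $\eta\le G$, one can take $N=O((GL/\eta)^s)$.*

*Proof.* Write $\Gamma_k=\Gamma(\lambda_k,v_k)$, so that $\Gamma_0\le\Delta_0$. Since $\Gamma(\lambda_k,g_k)=0$, convexity in the second argument and then in the first gives
$$\Gamma_k\le(1-\tau)\Gamma(\lambda_k,v_{k-1})\le(1-\tau)\big[\Gamma_{k-1}+\langle g_k-v_{k-1},\lambda_k-\lambda_{k-1}\rangle\big].$$
Dividing by $r_k$, we obtain
$$\frac{\Gamma_k}{r_k}\le\frac{\Gamma_{k-1}}{r_{k-1}}-2G\tau\langle h_k,u_k\rangle.$$
We have $\|h_k\|_*\le1$ and $v_N=2G\tau\sum_kh_k$. Summing over $k$ and using (5) yields
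$$\|v_N\|_*+\frac{\Gamma_N}{r_N}\le\frac{\Delta_0}{r_0}+2G\tau\mathcal R_N\le\eta.$$
Both terms on the left are nonnegative, and $r_N\le r_0e^{-L}$. The last claim follows from Theorem 3.2. ∎

**Theorem 4.2.** *Under (A) or (B), $N_{\rm av}=O(\Lambda^s)$ and $N_{\rm grad}=O(\Lambda^s\ln^s\kappa)$.*

*Proof.* By Lemma 3.3 we may assume (A).

For the first bound, take $L=1$ and $\eta=\varepsilon/2$. The vector $v_N/(1-(1-\tau)^N)$ is a convex combination of $g_1,\dots,g_N$, and its norm is at most $\eta/(1-e^{-1})\le\varepsilon$.

For the second bound, take $\eta=\varepsilon/4$ and $L=\ln(2\Delta_0/\tilde\varepsilon)=\ln(8(4\kappa)^{1/p})$. Return $\mathcal T(\lambda_N)$ and apply Lemma 3.4. ∎

This method uses higher derivatives in its last call only.

### 4.2. An optimal tensor method for the Euclidean norm

Let $q=2$ and $K=\kappa^{1/(3p+1)}$. We stop Algorithm 1 early and finish with proximal steps of increasing regularization. The second phase is a variant of the schemes in [2, 13, 16].

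> **Algorithm 2.** Two-phase tensor method
>
> **Require:** $G$, $M_p$, $\Delta_0$, $\varepsilon$.
>
> 1. Set $\eta=\varepsilon/9$ and $j=0$.
> 2. If $K\le e\Lambda$, set $z_0=0$ and $\delta_0=\Delta_0$. Otherwise, run Algorithm 1 from $0$ with $L=4\ln(K/\Lambda)$, and set $z_0=\lambda_N$ and $\delta_0=2\Delta_0e^{-L}$.
> 3. While $\delta_j:=8^{-j}\delta_0>\tilde\varepsilon$:
>    - set $\mu_j=4^j\eta^2/\delta_0$, $D_j=\varepsilon/(4\mu_j)$ and $\psi_j=\varphi+\frac{\mu_j}2\|\cdot-z_j\|_2^2$;
>    - apply Theorem 3.1 from $z_j$, with $D=D_j$, to find $z_{j+1}$ with $\psi_j(z_{j+1})-\min\psi_j\le\delta_{j+1}$;
>    - increase $j$ by one.
> 4. Return $\tilde z=\mathcal T(z_j)$.

**Theorem 4.3.** *Let $q=2$. Under (A), Algorithm 2 returns a point with $\|\nabla\varphi(\tilde z)\|_2\le\varepsilon$ after $O(\Lambda^2\ln^2(1+K/\Lambda))$ oracle calls. The same complexity is attained under (B).*

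*Proof.* We show by induction that there are vectors $\bar v_j$ with
$$\Gamma(z_j,\bar v_j)\le\delta_j,\qquad\|\bar v_j\|_2^2\le(5-2^{2-j})\eta^2.$$
For $j=0$, take $\bar v_0=0$ if Algorithm 1 is skipped, and $\bar v_0=v_N$ otherwise.

Let $y$ minimize $\psi_j$, and put $\bar v_{j+1}=\nabla\varphi(y)=\mu_j(z_j-y)$. Convexity and (6) give
$$\|\bar v_{j+1}\|_2^2\le\mu_j(\varphi(z_j)-\varphi(y))\le\mu_j\delta_j+\langle\bar v_j,\bar v_{j+1}\rangle.$$
Therefore
$$\|\bar v_{j+1}\|_2^2\le\|\bar v_j\|_2^2+2\mu_j\delta_j=\|\bar v_j\|_2^2+2^{1-j}\eta^2.$$
In particular, $\|\bar v_{j+1}\|_2\le\sqrt5\,\eta\le\varepsilon/4$. So $\|z_j-y\|_2\le D_j$, and Theorem 3.1 applies. Finally,
$$\Gamma(z_{j+1},\bar v_{j+1})=\psi_j(z_{j+1})-\psi_j(y)-\frac{\mu_j}2\|z_{j+1}-y\|_2^2\le\delta_{j+1}.$$
This completes the induction, and Lemma 3.4 gives $\|\nabla\varphi(\tilde z)\|_2\le\varepsilon$.

To count the calls, put $\kappa_1=M_p\delta_0^p/\varepsilon^{p+1}$. Stage $j$ is executed only if $8^j<4(4\kappa_1)^{1/p}$. For $p\ge2$ it costs
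$$O\big(1+(2^{-(2p-1)j}\kappa_1)^{2/(3p+1)}\big).$$
For $p=1$, the smoothness constant of $\psi_j$ is $M_1+\mu_j$. This adds $O(2^{j/2})$ calls to stage $j$, and $O(\kappa_1^{1/6})$ calls in total. In all cases, steps 3 and 4 cost $O(1+\kappa_1^{2/(3p+1)})$.

If $K\le e\Lambda$, this is $O(K^2)$, which is the claimed order. Otherwise,
$$\kappa_1=2^p\kappa(\Lambda/K)^{4p}\le2^p\Lambda^{3p+1}.$$
Steps 3 and 4 then cost $O(\Lambda^2)$, and step 2 costs $O(\Lambda^2\ln^2(K/\Lambda))$. Under (B), Lemma 3.3 adds $O(\min\{\Lambda,K\}^2)$ calls. ∎

Since $\Lambda\ln(1+K/\Lambda)\le K$, Theorems 4.2 and 4.3 also give $N_{\rm av}=O(\min\{\Lambda,K\}^2)$.

**Remark 1.** Under (A), the output of either small-gradient method has norm $O(R)$. Indeed, Algorithm 1 travels at most $r_0$, stage $j$ travels at most $D_j+\sqrt{2\delta_{j+1}/\mu_j}=O(4^{-j}R)$, and (7) bounds the last step by $O(R\kappa^{-1/p})$. By (4), the recovered primal point has objective value at most $f_{\rm opt}+O(\varepsilon R)$.

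## 5. Lower complexity bounds

The classical difficult function is a maximum of coordinates that are revealed one at a time [17]. It has a subgradient of Euclidean norm $\alpha$ wherever $\alpha^{-2}$ revealed pieces are active. We cover every such place by another affine piece, whose slope is the small subgradient with a one in a coordinate that has not yet been used. The difficulty is to choose the heights of all these pieces consistently, with margins that are not too small. A linear program will supply them.

Fix an integer $J\ge1$ and a number $0<\alpha\le1/(120s)$. Put
$$T=\Big\lfloor\Big(\frac J{40s\alpha}\Big)^s\Big\rfloor\ge9,\qquad\omega=\frac{16^{-J}}4,\qquad\rho=\frac\omega{6J},$$
$$\mathcal B=\{\theta\in\mathbb R_+^T:\|\theta\|_{s'}\le\alpha\}.$$
For $\theta\in\mathbb R_+^T$ and $1\le t\le T$, write $\theta^{[t]}=(\theta_1,\dots,\theta_{t-1},1,0,\dots,0)$.

### 5.1. An auxiliary scheduling problem

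There are $J$ jobs, and job $k$ has weight $16^{-k}$. A *schedule* $\sigma$ assigns to each job a time $\sigma_k\in\{1,\dots,T+1\}$. Its cost is $c(\sigma)=\sum_k16^{-k}\sigma_k$. Jobs assigned to time $T+1$ are called *postponed*. The $n_t(\sigma)$ jobs assigned to a time $t\le T$ form a *batch*, which creates the load
$$\ell_t(\sigma)=1-2^{-n_t(\sigma)}.$$
For $\theta\in\mathbb R_+^T$, define
$$H(\theta)=\min\{\mathbb E\,c(\sigma):\ \mathbb E\,\ell_t(\sigma)\le\theta_t,\ t=1,\dots,T\},\tag{8}$$
where the minimum is over probability distributions on schedules. This linear program is feasible, since all jobs may be postponed. Its value $H$ is convex and polyhedral, and
$$0\le H\le H(0)\le(T+1)/15\le T/7.$$

One unit of capacity at a single time suffices to finish every job. Nevertheless, optimal distributions spend thinly spread capacity on small batches.

**Lemma 5.1.** *If $\theta\in\mathcal B$, then every optimal distribution in (8) postpones at least $J/2$ jobs in expectation.*

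*Proof.* By linear programming duality, there are prices $P_1,\dots,P_T\ge0$ such that every schedule in the support minimizes
$$c(\sigma)+\sum_{t\le T}P_t\ell_t(\sigma).$$
Set $P_{T+1}=0$, and let $Y$ be the greatest convex minorant of $P$ on $\{1,\dots,T+1\}$. Then $Y\ge0$ and $Y_{T+1}=0$. So the numbers $d_t=Y_t-Y_{t+1}$ are nonnegative and nonincreasing.

Put $d_0=\infty$, and let $\nu_t$ be the number of jobs with weight in $(d_t,d_{t-1}]$. Then $\sum_t\nu_t\le J$. Define
$$\zeta_t=\frac1{Y_t}\sum_{i=t}^T\sqrt{d_td_i}\ge1\quad\text{if }d_t>0,\qquad\zeta_t=1\quad\text{otherwise}.$$

*Step 1: batch sizes.* Consider a schedule in the support with a batch of size $n\ge1$ at time $t\le T$. We claim that
$$n\le2\nu_t+\log_2(4\zeta_t).\tag{9}$$

Let $W$ be the total weight of the batch and $\ell=1-2^{-n}$ its load. Moving the whole batch to another time $u$ raises the load there by at most $\ell$. Optimality therefore gives
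$$P_u\ge P_t-\frac W\ell(u-t)\quad\text{for all }u.$$
An affine minorant of $P$ is also a minorant of $Y$. Hence $Y_t=P_t$ and $d_{t-1}\ge W/\ell\ge W$. In particular, at most $\nu_t$ jobs of the batch are heavier than $d_t$.

If $n\le\nu_t$, then (9) holds. Otherwise $d_t>0$, and the lightest job of the batch has weight
$$w\le16^{-(n-\nu_t-1)}d_t.$$
Moving this job alone to a time $u\neq t$ lowers the load at $t$ by $2^{-n}$ and raises the load at $u$ by at most one. Thus $P_u\ge2^{-n}Y_t-w(u-t)$. This also holds for $u=t$, so it holds with $Y_u$ in place of $P_u$.

Take the first $u\ge t$ with $d_u\le w$, or $u=T+1$ if there is none. Then
$$2^{-n}Y_t\le w(u-t)+Y_u=\sum_{i\ge t}\min\{w,d_i\}\le\sum_{i\ge t}\sqrt{wd_i}\le4^{-(n-\nu_t-1)}\zeta_tY_t.$$
Dividing by $Y_t>0$ proves (9).

*Step 2: few $\zeta_t$ are large.* For $k\in\mathbb Z$, the set $I_k=\{t:4^{-k-1}<d_t\le4^{-k}\}$ is an interval. Put $S_k=\sum_{l\ge0}2^{-l}|I_{k+l}|$. If $t$ is the $i$-th element of $I_k$ counted from the right, then
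$$Y_t\ge i\,4^{-k-1},\qquad\sum_{u\ge t}\sqrt{d_td_u}\le4^{-k}S_k.$$
Hence $\zeta_t\le4S_k/i$, and
$$\sum_{t\in I_k}\sqrt{\zeta_t}\le4\sqrt{S_k|I_k|}\le4S_k.$$
Since $\sum_kS_k=2\sum_k|I_k|$, and $\zeta_t=1$ outside these intervals, we get $\sum_t\sqrt{\zeta_t}\le8T$.

Let $\xi_t=\log_2(4\zeta_t)$. The inequality $\log_2a\le1.1\,s\,a^{1/(2s)}$ gives
$$\|\xi\|_s\le1.1\,s\,(16T)^{1/s}\le5sT^{1/s}.$$

*Step 3: counting jobs.* A nonempty batch has load at least $1/2$, so $\Pr(n_t\ge1)\le2\theta_t$. By (9) and Hölder's inequality,
$$\sum_{t\le T}\mathbb E\,n_t\le2\sum_t\theta_t(2\nu_t+\xi_t)\le4\alpha J+10s\alpha T^{1/s}\le\frac J2.\qquad∎$$

**Lemma 5.2.** *For all $\theta\in\mathbb R_+^T$ and $t\le T$, we have $H(\theta^{[t]})\le H(\theta)$. If $\theta\in\mathcal B$, then*
$$H(\theta^{[t]})\le H(\theta)-2\omega(T+1-t).$$

*Proof.* In an optimal distribution for $\theta$, replace every $\sigma_k$ by $\min\{\sigma_k,t\}$. Loads never exceed one, so the new distribution is feasible for $\theta^{[t]}$. No job becomes more expensive, and each postponed job saves at least $16^{-J}(T+1-t)$. For $\theta\in\mathcal B$, Lemma 5.1 gives at least $1/2$ such jobs in expectation. ∎

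### 5.2. A family of difficult functions

For $x\in\mathbb R^T$, put $F_0(x)=-H(0)$ and
$$F_t(x)=\max_{\theta\in\mathcal B}\big\{\langle\theta^{[t]},x\rangle-H(\theta^{[t]})\big\}-\omega t,\qquad t=1,\dots,T.$$
Let $F^{(t)}=\max_{0\le u\le t}F_u$ and $F=F^{(T)}$. The function $F^{(t)}$ depends only on $x_1,\dots,x_t$.

For $\theta\in\mathcal B$ we have $\|\theta\|_1\le\alpha T^{1/s}\le J$. So every affine piece of $F$ has a nonnegative slope with $\ell_{s'}$ norm at most $2$ and $\ell_1$ norm at most $2J$. Denote by $\partial_\rho F(x)$ the convex hull of all subgradients at points $y$ with $\|y-x\|_\infty\le\rho$.

**Lemma 5.3.** *Let $1\le t\le2T/3$.*

*(a) If $|x_i|\le2\rho$ for all $i\ge t$, then $F(x)=F^{(t)}(x)>F_0$.*

*(b) If $|x_i|\le\rho$ for all $i\ge t$, then every $g\in\partial_\rho F(x)$ satisfies $\sum_ig_i\ge1$ and $\|g\|_{s'}>\alpha$.*

*Proof.* (a) Let $u>t$ and $\theta\in\mathcal B$. Since $(\theta^{[u]})^{[t]}=\theta^{[t]}$, Lemma 5.2 gives $H(\theta^{[t]})\le H(\theta^{[u]})$. The two vectors agree before coordinate $t$ and differ by at most $3J$ in $\ell_1$. Hence
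$$\langle\theta^{[u]}-\theta^{[t]},x\rangle\le6J\rho=\omega,$$
and $F_u(x)\le F_t(x)$. Lemma 5.2 with $\theta=0$ also gives
$$F_t(x)-F_0\ge\omega(2T+2-3t)-2\rho>0.$$

(b) By (a), the constant piece is inactive within $\ell_\infty$ distance $\rho$ of $x$. Every other slope has coordinate sum at least one. This proves the first claim.

If a piece with slope $g$ is active at a point $y$, then $F(y)\le\langle g,y\rangle-H(g)$. Moving from $y$ to $x$ changes each side by at most $2J\|y-x\|_\infty$. Subgradients are convex combinations of active slopes, and $H$ is convex. Therefore, for every $x\in\mathbb R^T$,
$$F(x)\le\langle g,x\rangle-H(g)+4J\rho\quad\text{for all }g\in\partial_\rho F(x).\tag{10}$$

Now let $x$ be as in (b), and suppose that such a $g$ has $\|g\|_{s'}\le\alpha$. Then $g\in\mathcal B$, and Lemma 5.2 gives
$$F(x)\ge\langle g^{[t]},x\rangle-H(g^{[t]})-\omega t\ge\langle g,x\rangle-2J\rho-H(g)+\omega(2T+2-3t).$$
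The last term is at least $2\omega=12J\rho$. This contradicts (10). ∎

Next we smooth $F$ locally, following [1, 12]. As in [3], a kernel supported on a cube gives dimension-free constants. Put $r=\rho/p$. Let $\mathcal K$ be the product of $T$ copies of the density $r^{-1}\cos^2(\pi u/(2r))$ on $[-r,r]$, and let $\bar F$ be $F$ convolved $p$ times with $\mathcal K$.

**Lemma 5.4.** *The function $\bar F$ is convex, and $\nabla\bar F(x)\in\partial_\rho F(x)$. It is minimized at $-T\mathbf 1$, and $\bar F(0)-\min\bar F\le T$. For $0\le j\le p$ and Euclidean unit vectors $h_1,\dots,h_j$, the function $\nabla^j\bar F(\cdot)[h_1,\dots,h_j]$ is $2(\pi p/\rho)^j$-Lipschitz in $\|\cdot\|_s$.*

*Proof.* The function $\bar F$ is an average of translates of $F$ by vectors in $[-\rho,\rho]^T$. This gives the first two claims. We have $F\ge-H(0)$, with equality on the cube of radius $\rho$ around $-T\mathbf 1$. Also $F(0)\le0$, so $\bar F(0)\le2J\rho$. This gives the next two claims.

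The logarithmic derivative of the one-dimensional density has mean zero and variance $\pi^2/r^2$. By independence and the Cauchy–Schwarz inequality, $\|\partial_h\mathcal K\|_{L^1}\le\pi\|h\|_2/r$. Put one derivative on each of $j$ kernels, and use that $F$ is $2$-Lipschitz in $\|\cdot\|_s$. ∎

### 5.3. The lower bounds

An oracle is *local* if it gives the same answer for any two functions that coincide near the query. This includes exact derivatives of all orders, wherever they exist.

**Theorem 5.5.** *Put $\beta=1+3sp/2$ and $K=\kappa^{1/\beta}$. For any local oracle, and even when (A) and (B) both hold,*
$$N_{\rm grad}=\Omega\big(\Lambda^s\ln^s(1+K/\Lambda)\big),\qquad N_{\rm av}=\Omega\big(\min\{\Lambda,K\}^s\big).$$
*For $q=2$, the first bound also holds for randomized methods that succeed with probability at least $1/2$.*

*Proof.* *Embedding.* Let $n=T(T+1)$. There is a linear map $E:\mathbb R^n\to\mathbb R^m$ with
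$$c_q\|y\|_{s'}\le\|Ey\|_q\le\|y\|_{s'}.$$
For $q\le2$, take the identity and $c_q=1$. For $q>2$, Khintchine's inequality allows $c_q=q^{-1/2}$ and $Ey=(c_q2^{-n/q}\langle e,y\rangle)_{e\in\{-1,1\}^n}$.

Split the $n$ coordinates into $T$ blocks of size $T+1$. Let $a_t$ be the image under $E$ of a vector of unit $\ell_{s'}$ norm supported on block $t$. The matrix $U=(a_1,\dots,a_T)$ then satisfies
$$c_q\|\theta\|_{s'}\le\|U\theta\|_q\le\|\theta\|_{s'}.\tag{11}$$
Our difficult function is $\varphi(\lambda)=\bar F(U^\top\lambda)$.

*Resisting oracle.* Suppose a deterministic method queries $\lambda_1,\dots,\lambda_k$ and returns $\lambda_{k+1}$, where $k+1\le2T/3$. After seeing $\lambda_t$, choose $a_t$ orthogonal to $\lambda_1,\dots,\lambda_t$, which the block size permits. Answer the query using $F^{(t)}$ in place of $F$. This requires only $a_1,\dots,a_t$. At the end, choose the remaining columns orthogonal to all $k+1$ points.

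Now $(U^\top\lambda_t)_i=0$ for all $i\ge t$. By Lemma 5.3(a), every answer is correct for $\varphi$. By Lemma 5.3(b) and (11),
$$\|\nabla\varphi(\lambda_{k+1})\|_q>\varepsilon_0:=c_q\alpha.$$
Moreover, every convex combination of the computed gradients has the form $Ug$ with $\sum_ig_i\ge1$. Its norm is at least $c_qT^{-1/s}$, which exceeds $\varepsilon_0$ when $J=1$.

*Parameters.* Put $R_0=TJ/\varepsilon_0$. By (11) and the Hahn–Banach theorem, the equation $U^\top\lambda=-T\mathbf 1$ has a solution of norm at most $T^{1+1/s}/c_q\le R_0$. Together with Lemma 5.4, this shows that (A) and (B) hold with $\varepsilon_0$ and $R_0$.

The gradients of $\varphi$ are bounded by $2$. Since $\|U^\top h\|_s\le\|h\|$ and $\|U^\top h\|_2\le T^{1/2-1/s}\|h\|$, the $p$-th derivative of $\varphi$ has Lipschitz constant $M=O((T^{1/2-1/s}J16^J)^p)$. Using $T\le(J/\alpha)^s$, we get
$$\frac{MR_0^p}{\varepsilon_0}=O\big(\alpha^{-\beta}(J^{3s/2+1}16^J)^p\big)\le\Big(\frac{B^J}\alpha\Big)^\beta$$
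for a constant $B=B(p,q)\ge e$.

Choose
$$\frac1\alpha=\min\Big\{\frac{c_q\Lambda}{15},\frac KB\Big\}.$$
This is at least $120s$, because $\Lambda$ and $\kappa$ are large. For every integer $1\le J\le\log_B(\alpha K)$, the rescaled function
$$\lambda\mapsto\frac{\varepsilon R}{\varepsilon_0R_0}\,\varphi\Big(\frac{R_0}R\lambda\Big)$$
satisfies (3), (A) and (B) with the prescribed parameters. Finding an $\varepsilon$-stationary point therefore takes $\Omega(T)=\Omega((J/\alpha)^s)$ calls.

Take the largest admissible $J$. If $1/\alpha=K/B$, then $J/\alpha=K/B\ge\Lambda\ln(1+K/\Lambda)/B$. Otherwise $1/\alpha=c_q\Lambda/15$ and
$$J\ge\tfrac12\log_B(\alpha K)\ge\tfrac12\log_B(1+K/\Lambda).$$
This proves the bound on $N_{\rm grad}$. Taking $J=1$ proves the bound on $N_{\rm av}$.

*Randomized methods, $q=2$.* We use random directions as in [25], and mask distant queries as in [5]. Let $a_1,\dots,a_T$ be supported on disjoint blocks of a large size $d$, with independent entries $\pm d^{-1/2}$. Put $S=5R_0$ and
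$$\chi(\lambda)=3\sqrt{S^2+\|\lambda\|_2^2}-5S.$$
Smooth $\max\{F(x),y\}$ as above in all $T+1$ variables, and call the result $\hat F$. Define $\varphi(\lambda)=\hat F(U^\top\lambda,\chi(\lambda))$.

This function is convex, because $\hat F$ is convex and nondecreasing in $y$. Its gradient has the form
$$\nabla\varphi(\lambda)=(1-\vartheta)Ug+\vartheta\nabla\chi(\lambda),\qquad\vartheta\in[0,1],\quad g\in\partial_\rho F(U^\top\lambda),\tag{12}$$
so it has norm at most $3$. The $j$-th derivative of $\chi$ is $O(S^{1-j})$ for $j\ge1$. Hence the proof of Lemma 5.4 and the chain rule again give $M=O(\rho^{-p})$.

We distinguish three ranges of $\|\lambda\|_2$.

- If $\|\lambda\|_2\le S$, then $\chi\le-3S/4$, so $\varphi=\bar F\circ U^\top$ and $\vartheta=0$. Since $\varphi\ge\bar F\circ U^\top$ everywhere, the minimizer and the initial residual are unchanged.
- If $\|\lambda\|_2\ge6S$, then $\chi\ge2\|\lambda\|_2+S$, so $\varphi=\chi$ near $\lambda$. This remains true with $F^{(t)}$ in place of $F$. The gradient has norm at least $2$.
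- In between, $\langle\nabla\chi,\lambda\rangle\ge2\|\lambda\|_2$, and (10) gives $\langle Ug,\lambda\rangle\ge-T\ge-\alpha\|\lambda\|_2/5$. Suppose that $\|\nabla\varphi(\lambda)\|_2\le\alpha/5$. Multiplying (12) by $\lambda$ shows that $\vartheta\le\alpha/5$. Then (12) gives $\|g\|_2\le(4\alpha/5)/(1-\alpha/5)\le\alpha$.

Thus a point with gradient norm at most $\alpha/5$ has $\|\lambda\|_2<6S$, and $\partial_\rho F(U^\top\lambda)$ contains a vector of norm at most $\alpha$.

Fix the random seed of the method, and answer its $t$-th query using $F^{(t)}$. Then $\lambda_t$ is independent of $a_i$ for $i\ge t$. By Chebyshev's inequality,
$$\Pr\big(\|\lambda_t\|_2\le6S\text{ and }|\langle a_i,\lambda_t\rangle|\ge\rho\big)\le\frac{36S^2}{d\rho^2}.$$
For large $d$, with probability at least $3/4$ none of these at most $T^2$ events occurs. In that case, if $k+1\le2T/3$, Lemma 5.3 shows that all answers are correct for $\varphi$ and that the output has gradient norm above $\alpha/5$. Averaging over the seed gives one matrix $U$ on which the method fails with probability at least $3/4$.

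Finally, rescale as before, with accuracy $\alpha/5$, radius $5R_0$ and a larger constant $B$. ∎

For $q=2$ we have $\beta=3p+1$. For any $q$, the condition $\kappa\ge\Lambda^{3sp+2}$ means $K\ge\Lambda^2$, so that $\ln(1+K/\Lambda)=\Theta(\ln\kappa)$. Theorems 4.2, 4.3 and 5.5 thus prove every entry of Table 1.

### 5.4. Nonsmooth functions

A point is *$(\delta,\varepsilon)$-near-stationary* if some subgradient taken within distance $\delta$ of it has norm at most $\varepsilon$. It is *$(\delta,\varepsilon)$-Goldstein stationary* if some convex combination of such subgradients has norm at most $\varepsilon$. The first property implies the second.

**Theorem 5.6.** *Let $R/\delta\ge\Lambda^{3s+2}$. For convex $G$-Lipschitz functions under (A) or (B), the first-order oracle complexity of finding a point of either kind is*
$$\Theta\big(\Lambda^s\ln^s(R/\delta)\big).$$
*For $q=2$, randomization does not improve this bound.*

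*Proof.* Apply Lemma 3.3 if necessary, and run Algorithm 1 with $\eta=\varepsilon/2$ and $L=\ln(4R/\delta)$. Then $\|v_N\|_*\le\varepsilon/2$ and $\Gamma(\lambda_N,v_N)\le\delta\varepsilon/2$. By the Brøndsted–Rockafellar theorem [4], the second inequality implies that some point within distance $\delta$ of $\lambda_N$ has a subgradient within $\varepsilon/2$ of $v_N$. This proves the upper bound.

For the lower bound, consider functions with $M_1=\varepsilon/\delta$. A Goldstein stationary point of such a function has gradient norm at most $2\varepsilon$. Apply Theorem 5.5 with $p=1$, accuracy $2\varepsilon$ and radius $R/2$. ∎

## 6. Conclusions

Over a bounded primal set, recovery from a single multiplier and recovery by averaging have different oracle complexities. In the Euclidean norm we determined both, up to constant factors, for every order of smoothness. They separate when $\kappa$ passes $\Lambda^{3p+1}$. For large $\kappa$, a single-loop momentum method followed by one tensor step is optimal in every $\ell_q$ norm with $1<q<\infty$.

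We have not treated $q=1$ or $q=\infty$, and for $q\ne2$ we have not located the transition between the two regimes. Our lower bounds concern the general class of duals, so methods that use the structure of optimal transport may do better on that problem.
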